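# A direct proof of asymptotic normality, with a corrected bias, for backfitting in varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary** We give a self-contained proof of the limit theorem of Lee, Mammen and Park (2014) for ordinary and smooth backfitting in varying coefficient quantile models, in a corrected form. One argument covers both methods. It uses Bernstein's inequality on a finite set of step functions, convexity, and the spectrum of a compact operator. As in the original, the parametric part is zero, the starting values are sufficiently accurate and close to smooth functions, and the number of cycles is a suitable multiple of $\log n$. We weaken two hypotheses that cannot hold as printed, and we make explicit two that the original proof uses: bounded covariates and identification. The published bias omits a term. This term vanishes when the conditional error density is flat at the quantile, and we give an example in which it does not vanish.

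**Keywords:** Backfitting, Convexity, Kernel smoothing, Quantile regression, Smooth backfitting, Varying coefficient models.

## 1. INTRODUCTION

In the varying coefficient models of Hastie and Tibshirani (1993), regression coefficients are unknown functions of covariates. When different coefficients depend on different covariates, kernel estimators are usually computed by cycling through the components. The two standard schemes are ordinary backfitting (BF; Buja et al., 1989) and smooth backfitting (SBF; Mammen et al., 1999). Lee et al. (2010) analysed both for additive quantile models, and Lee et al. (2012) analysed SBF for a very general varying coefficient mean model. Lee et al. (2014), henceforth LMP, joined these lines of work. Their Theorem 3.1 states that both quantile estimators are asymptotically normal at the rate $n^{-2/5}$.

The proof in LMP is the only one we know. It compares the algorithm with a least squares algorithm in an artificial mean regression model. It adapts the Bahadur expansions of Lee et al. (2010) and the theory of Lee et al. (2012), adds a chaining argument, and only sketches the case of SBF.

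The proof given here needs none of these results. It rests on three observations.

1. Step functions with slightly fewer than $n^{2/5}$ steps approximate the iterates well enough, and there are few enough of them for a single union bound.
2. If errors are measured from a kernel smooth of the true functions, BF and SBF linearize to the same non-random operator, up to the boundary.
3. This operator is compact and decreases a quadratic form, so its powers decay geometrically modulo its fixed points.

Several ingredients are borrowed. Combining a grid with the monotonicity of indicators goes back to Bahadur (1966). We locate minimizers by convexity as in Hjort and Pollard (1993). The third observation is a compact-operator form of the classical Gauss–Seidel argument (Keller, 1965; Buja et al., 1989). From Lee et al. (2010) we take the randomized form of the SBF criterion and the idea of stopping before a geometrically growing remainder matters.

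We do not prove the printed statement word for word. Its hypotheses are incompatible, and once they are repaired its formula for the mean is false in general. Section 3 lists every change. We obtain the published rate and covariance for both methods, and the published mean plus an explicit term. The univariate analogue of that term is known; see Bhattacharya and Gangopadhyay (1990) and Jones and Hall (1990).

Let $X=(X_1,\dots,X_D)^\top$ and $d\le D$. Let $I_1,\dots,I_d\subset\{1,\dots,D\}$ be known sets with $j\notin I_j$, and put $\mathcal C=\bigcup_jI_j$ and $\mathcal C_0=\mathcal C\cap\{1,\dots,d\}$. The conditional $\alpha$-quantile of $Y$ is

$$
m(x)=\sum_{j=1}^d a_jx_j+\sum_{j<k;\ j,k\in\mathcal C_0}a_{jk}x_jx_k+\sum_{j=1}^d x_j\sum_{k\in I_j}f_{jk}(x_k).\tag{1.1}
$$

For given weight functions $w_k$, the coefficient functions satisfy

$$
\int f_{jk}w_k=0\quad\text{for all }j,k,\qquad \int u f_{jk}(u)w_k(u)\,du=0\quad\text{for }j,k\in\mathcal C_0.\tag{1.2}
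$$

Label the covariates so that $\mathcal C=\{r+1,\dots,r+p\}$, with $p\ge2$. The variables $Z_j=X_{r+j}$ are continuous, with support $[0,1]$. Let $V_j\in\mathbb R^{d_j}$ collect the covariates that multiply a function of $Z_j$, and let $f_j$ collect those functions. As in the asymptotic theory of LMP, the $a_j$, the $a_{jk}$ and their initial estimates are set to zero. We observe $n$ i.i.d. copies $(X^i,Y^i)$ of

$$
Y=\sum_{j=1}^pV_j^\top f_j(Z_j)+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\alpha .
$$

Section 2 describes the estimators, Section 3 states the theorem, and Section 4 gives the example. The proof is in the Appendix.

## 2. BACKFITTING METHODS

Auxiliary variables $U_1,\dots,U_p$ allow the two methods to be written in one formula. Let $K_{h_j}(u,v)$ be kernels on $[0,1]^2$. For BF, put $U_l=Z_l$. For SBF, let the $U_l$ be conditionally independent given $(X,Y)$, with densities $K_{h_l}(\cdot,Z_l)$. For a function $\varphi$ of $(X,Y,U)$, write

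$$
\mathbb E_n\varphi=n^{-1}\sum_{i=1}^nE[\varphi\mid X=X^i,Y=Y^i].
$$

Both algorithms start from a tuple $\hat f^{[0]}$. One cycle replaces $\hat f_j(u)$, for $j=1,\dots,p$ in turn, by

$$
\operatorname*{arg\,min}_{\theta\in\Theta_j}\ \mathbb E_n\Big[K_{h_j}(u,Z_j)\,\tau_\alpha\Big(Y-V_j^\top\theta-\sum_{l\ne j}V_l^\top\hat f_l(U_l)\Big)\Big].\tag{2.1}
$$

Here $\tau_\alpha(y)=y\{\alpha-I(y<0)\}$, and the $\hat f_l$ are the most recent estimates. The set $\Theta_j$ is compact and contains the range of $f_j$ in its interior. Ties may be broken by any measurable rule. These are the updates (2.1) and (2.2) of LMP.

Let $\mathcal Q$ be the linear map that makes a tuple satisfy (1.2). It subtracts a constant from each entry, or an affine function if $j,k\in\mathcal C_0$. The estimator after $k^*$ cycles is $\hat f=\mathcal Q\hat f^{[k^*]}$.

## 3. ASYMPTOTIC THEORY

The assumptions are numbered as in LMP. We write $p_j$ and $p_{jl}$ for the densities of $Z_j$ and $(Z_j,Z_l)$. Integrals over covariate values run over $[0,1]$.

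**Assumption 3.1.** The vector $X$ is bounded, and each marginal law is absolutely continuous or finitely supported. The law of $X$ and the product of its marginals have bounded densities with respect to each other. Both $p_j(u)$ and the smallest eigenvalue of $E[V_jV_j^\top\mid Z_j=u]$ are bounded away from zero. Each $w_k$ is non-negative and continuously differentiable, vanishes at 0 and 1, and has a positive integral. The constraints (1.2) identify the functions in (1.1).

**Assumption 3.2.** There are positive constants $C,c,C_S,C_S'$ such that:

- (a) $0\le K_{h_j}(u,v)\le Ch_j^{-1}I(|u-v|\le C_Sh_j)$.
- (b) $|\partial_u^2K_{h_j}(u,v)|\le Ch_j^{-3}$ and $\int K_{h_j}(u,v)\,dv\ge c$.
- (c) $K_{h_j}(u,v)=h_j^{-1}K((u-v)/h_j)$ for $u,v\in[C_S'h_j,1-C_S'h_j]$, where $\int K=1$ and $\int tK(t)\,dt=0$.
- (d) For SBF, $\int K_{h_j}(u,v)\,du=1$. For BF, $\int K_{h_j}(u,v)\,dv=1$, and the function $u\mapsto\int K_{h_j}(u,v)(v-u)\,dv$ integrates to zero over each of $[0,1/2]$ and $[1/2,1]$.

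**Assumption 3.3.** $n^{1/5}h_j\to c_j\in(0,\infty)$.

**Assumption 3.4.** The function $\pi(x)=p_{\varepsilon|X}(0|x)$ is bounded away from zero and infinity. For $a$ near zero, $|p_{\varepsilon|X}(a|x)-\pi(x)|\le C|a|$ uniformly in $x$. The density of $X$ is continuous in $(x_{r+1},\dots,x_{r+p})$. The $f_j$ are twice continuously differentiable.

The next two conditions concern the starting values. They involve constants $0<\rho\le1$, $\xi\ge0$ and $\delta_1,\delta_2>0$.

**Assumption 3.5.** The difference $\hat f_j^{[0]}-f_j$ is $O_p(n^{-2/5+\delta_1})$ uniformly on $[C_Sh_j,1-C_Sh_j]$, and $O_p(n^{-1/5+\delta_1})$ uniformly on $[0,1]$.

**Assumption 3.6.** There are random functions $\psi_j$ with $|\psi_j'(u)-\psi_j'(v)|\le Cn^\xi|u-v|^\rho$ such that $\hat f_j^{[0]}-\psi_j$ is $O_p(n^{-2/5-\delta_2})$ uniformly on $[C_Sh_j,1-C_Sh_j]$.

For $l\ne j$, define

$$
\begin{aligned}
W_j(u)&=E[\pi(X)V_jV_j^\top\mid Z_j=u]\,p_j(u),\qquad W_j^s(u)=E[V_jV_j^\top\mid Z_j=u]\,p_j(u),\\
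W_{jl}(u,v)&=E[\pi(X)V_jV_l^\top\mid Z_j=u,Z_l=v]\,p_{jl}(u,v),\\
\Sigma_j(u)&=\alpha(1-\alpha)c_j^{-1}\Big(\int K^2\Big)\,W_j(u)^{-1}W_j^s(u)W_j(u)^{-1}.
\end{aligned}
$$

**Assumption 3.7.** $W_j(u)$ and $W_{jl}(u,v)$ have bounded second derivatives in $u$. Both $W_{jl}$ and $\partial_uW_{jl}$ are continuous in $v$.

Two conditions of LMP had to be weakened.

- They ask that $w_k$, divided by the density of $X_k$, be bounded away from zero. This conflicts with $w_k$ being continuous and zero at the endpoints, so we drop it.
- For BF, they ask that the first moment in 3.2(d) vanish at every $u$. No non-negative kernel achieves this at $u=0$. We ask that it vanish on average, and Section 4 exhibits such a kernel.

Two conditions are made explicit.

- Boundedness of $X$ is not listed in LMP, but it is used when Hoeffding's inequality is applied in their Lemma A.1.
- Identification is asserted there as a consequence of Assumption 3.1. It is one, except in a single case described after our Lemma A.1.

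All our other assumptions are implied by theirs. The boundary part of their Assumption 3.6 is not needed.

We turn to the bias. For a tuple $g$ of bounded measurable functions, put

$$
\mathcal P_{jl}g_l(u)=W_j(u)^{-1}\int W_{jl}(u,v)g_l(v)\,dv,\qquad(\mathcal Pg)_j=\sum_{l\ne j}\mathcal P_{jl}g_l .
$$

Given a bounded tuple $b$, consider the iteration

$$
g_j^{[k+1]}=b_j-\sum_{l<j}\mathcal P_{jl}g_l^{[k+1]}-\sum_{l>j}\mathcal P_{jl}g_l^{[k]}.\tag{3.1}
$$

Lemma A.1 shows that $\mathcal Qg^{[k]}$ converges to a limit $\mathcal Lb$. It also shows that $\mathcal Lb=\mathcal Qg$ whenever $g$ solves the integral equations $g+\mathcal Pg=b$. With $\mu_2=\int t^2K(t)\,dt$, let

$$
b_j^*=\tfrac12c_j^2\mu_2f_j'',\qquad b_{jj}=c_j^2\mu_2W_j^{-1}W_j'f_j',\qquad b_{jl}(u)=c_l^2\mu_2W_j(u)^{-1}\!\int\partial_vW_{jl}(u,v)f_l'(v)\,dv,
$$

$$
\beta^{BF}=\mathcal L\big[(b_{jj}+b_j^*)_j\big],\qquad \beta^{SBF}=\mathcal L\Big[\Big(\sum_{l=1}^pb_{jl}\Big)_j\Big]+\mathcal Qb^*.\tag{3.2}
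$$

Differentiating $W_j$ and $W_{jl}$ under the integral sign turns $b_{jl}$ into the $\tilde\beta^*_{jl}$ of LMP, with the bandwidth constant belonging to $f_l$ as in Lee et al. (2012). Thus (3.2) gives their bias functions whenever their integral equations have a solution.

The additional term comes from the curvature of the error distribution function. Put

$$
\bar K_j(u,v)=\frac{K_{h_j}(u,v)}{\int K_{h_j}(u,x)\,dx},\qquad \bar f_j(u)=\int\bar K_j(u,v)f_j(v)\,dv,
$$

$$
s_j(u)=V_j^\top\{\bar f_j(u)-f_j(Z_j)\}+\sum_{l\ne j}V_l^\top\{\bar f_l(U_l)-f_l(Z_l)\}.
$$

With $R(a|x)=P(\varepsilon\le a\mid X=x)-\alpha-\pi(x)a$, define the non-random functions

$$
q_{n,j}(u)=-n^{2/5}\,W_j(u)^{-1}E\big[\bar K_j(u,Z_j)V_jR(s_j(u)|X)\big].
$$

**Theorem 3.1.** *Consider BF or SBF under Assumptions 3.1–3.7, and let $\beta$ be the corresponding tuple in (3.2). There are $\delta^*>0$ and $C_{iter}>0$, depending on the model, the kernels, the $c_j$, $\rho$ and $\delta_2$, for which the following holds. Suppose that $\xi,\delta_1\le\delta^*$ and $k^*=\lfloor C_{iter}\log n\rfloor$, and let $z\in(0,1)^p$.*

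*(i) The tuples $\mathcal Lq_n$ are uniformly bounded, and*

$$
\Big(n^{2/5}\{\hat f_j(z_j)-f_j(z_j)\}-(\mathcal Lq_n)_j(z_j)\Big)_{j=1}^p\ \xrightarrow{d}\ N\Big((\beta_j(z_j))_{j=1}^p,\ \operatorname{diag}(\Sigma_j(z_j))\Big).
$$

*(ii) Suppose also that $p_{\varepsilon|X}(a|x)=\pi(x)+\dot\pi(x)a+o(a)$ uniformly in $x$, and that the functions*

$$
\Gamma_{jl}(u)=E\big[\dot\pi(X)V_j\{V_l^\top f_l'(Z_l)\}^2\mid Z_j=u\big]p_j(u)
$$

*are continuous. Then $(\mathcal Lq_n)_j(z_j)\to(\mathcal Lq)_j(z_j)$, where*

$$
q_j^{BF}=-\tfrac12\mu_2c_j^2W_j^{-1}\Gamma_{jj},\qquad q_j^{SBF}=-\tfrac12\mu_2W_j^{-1}\sum_{l=1}^pc_l^2\Gamma_{jl}.
$$

*In particular, if $\dot\pi=0$, the conclusion of Theorem 3.1 of LMP holds as published.*

The case $\dot\pi=0$ includes median regression with smooth symmetric errors. Assumption 3.4 alone does not give the error density a derivative at zero, which is why the centring in (i) depends on $n$.

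LMP require their exponents to be "small enough" without specifying an order. We choose $\xi$ and $\delta_1$ after $\delta_2$. Their proof needs the same order, since the initial error must die out before a remainder starting at $n^{-2/5-\delta_2}$ has grown too large. We make no claim about $k^*=\infty$ or about cruder starting values.

## 4. AN EXAMPLE

Admissible kernels exist for both methods. Let $K$ be a smooth symmetric density supported on $[-1,1]$. For SBF, normalize $K((u-v)/h_j)$ to have integral one in $u$. For BF, choose a smooth, compactly supported $\chi$ on $[0,\infty)$ with $\int\chi=0$ and $t+\chi(t)\ge1$, and put

$$
K_{h_j}(u,v)=h_j^{-1}K\big((u-v)/h_j+\chi(u/h_j)-\chi((1-u)/h_j)\big).
$$

Now take the additive model with $p=2$, $V_1=V_2=1$, and independent uniform $Z_1,Z_2$. Let $\varepsilon+z_\alpha$ be standard normal and independent of $X$, where $z_\alpha$ is the standard normal $\alpha$-quantile. Let $f_1(u)$ be $u^2$ minus the constant required by (1.2), let $f_2=0$, and start at $\hat f^{[0]}=f$. All the assumptions of Theorem 3.1 hold.

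The functions $W_j$ and $W_{jl}$ are constant, so $\mathcal P$ maps every tuple to a constant tuple, and $\mathcal L=\mathcal Q$. The $b_{jl}$ vanish and $b^*$ is constant. Hence the published bias is zero for both methods.

However, $\dot\pi/\pi=-z_\alpha$, so $q_1(u)=2\mu_2c_1^2z_\alpha u^2$. The limit of $n^{2/5}\{\hat f_1(z_1)-f_1(z_1)\}$ therefore has mean

$$
2\mu_2c_1^2z_\alpha f_1(z_1).
$$

For $\alpha\ne1/2$, this is non-zero at all but one point.

The effect has a simple source. Pooling responses over a window raises their variance by about $h_1^2\mu_2f_1'^2$, and this moves every normal quantile other than the median. The least squares approximation (A.4) of LMP does not capture it.

## APPENDIX: PROOFS OF RESULTS

**Proof of Theorem 3.1:** We give the argument first and then prove the four lemmas that it uses.

*Notation.* Put $\delta=\min(\rho,\delta_2)/200$, assume $\xi,\delta_1\le\delta/5$, and set

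$$
h=n^{-1/5},\quad \lambda=n^{-1/3},\quad \eta=n^{-2/5-\delta},\quad \gamma_1=n^{-2/5+2\delta_1},\quad\gamma=n^{-2/5+\delta},\quad M=n^{2/5-4\delta}.
$$

Throughout, $n$ is large, $\|\cdot\|$ is the supremum norm, and constants do not depend on $n$, $\xi$, $\delta_1$ or the cycle.

A *grid interval* has endpoints in $\mathbb Z/n$. Partition $[0,1]$ into grid intervals with lengths between $\lambda/2$ and $\lambda$, called *cells*. The *strips* are two grid intervals of length $O(h)$ at the ends of $[0,1]$. We take them long enough to contain the boundary regions of Assumption 3.5, and so that the formula in 3.2(c) holds whenever $u$ or $v$ is off the strips.

The assumptions have the following immediate consequences.

- Since $W_{jl}(u,v)=W_{lj}(v,u)^\top$, Assumption 3.7 applies to both arguments. The matrices $W_j$, $W_j^{-1}$ and $W_{jl}$ are bounded and Lipschitz. The densities $p_j$ and $p_{jl}$ are bounded, and $W_j^s$ is continuous by dominated convergence.
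- Interpolation between 3.2(a) and 3.2(b) gives $|\partial_u^\nu\bar K_j|\le Ch^{-1-\nu}$ for $\nu=0,1,2$. Since $\int\bar K_j(u,v)\,dv=1$, it follows that $|\bar f_j'|\le C$ and $|\bar f_j''|\le C/h$.
- We have $|s_j(u)|\le Ch$ when $|Z_j-u|\le Ch$. Also, $\bar f_j-f_j=O(h)$ everywhere, and $n^{2/5}(\bar f_j-f_j)-b_j^*\to0$ uniformly off the strips.

Let $\mathcal S$ be the set of tuples whose components are step functions on at most $M$ grid intervals, with values in $\eta\mathbb Z^{d_j}$ of length at most $\gamma$. Then $\log|\mathcal S|\le CM\log n$. We measure the roughness of a tuple $e$ by

$$
\omega(e)=\eta+\min_{e'\in\mathcal S}\|e-e'\|.
$$

*The score.* Write the current estimates as $\bar f_l+e_l$, and put $\theta=\bar f_j(u)+t$. The criterion (2.1) is convex in $t$. After division by $\int K_{h_j}(u,v)\,dv$, it has the subgradient

$$
S_j(u,t,e)=\mathbb E_n\big[\bar K_j(u,Z_j)V_j\{I(\varepsilon\le s_j(u,t,e))-\alpha\}\big],
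$$

where

$$
s_j(u,t,e)=s_j(u)+V_j^\top t+\sum_{l\ne j}V_l^\top e_l(U_l).
$$

Minimizers are located by the following fact.

> **(C)** Suppose that $(t-t^*)^\top S_j(u,t,e)>0$ on the boundary of a ball with centre $t^*$ contained in $\{|t|\le\gamma\}$. Then every minimizer lies in that ball.

Indeed, the ball corresponds to a subset of $\Theta_j$, and the criterion increases strictly along each ray from $t^*$ after the ray leaves the ball.

Put $A_j(u)=-W_j(u)^{-1}S_j(u,0,0)$, an average of i.i.d. terms. By Lemmas A.3 and A.4, the next three displays hold on an event whose probability tends to one. First, for all $j$, $u$, $|t|\le\gamma$ and measurable $e$ with $\|e\|\le\gamma$,

$$
\big|S_j(u,t,e)-W_j(u)\{t-A_j(u)+(\mathcal Pe)_j(u)\}\big|\le C\omega(e).\tag{A.1}
$$

Second,

$$
\|A\|\le\gamma_1,\qquad |A_j(u)-A_j(u')|\le C\eta\quad\text{for }|u-u'|\le\lambda.\tag{A.2}
$$

Third, the errors $e^{[k]}=\hat f^{[k]}-\bar f$ satisfy, after the first cycle,

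$$
\|e^{[1]}\|\le C\gamma_1,\qquad\omega(e^{[1]})\le C\eta.\tag{A.3}
$$

We work on this event.

*Iteration.* Suppose that an update has input $e$ with $\|e\|=o(\gamma)$. By (A.1) and (C), its output is

$$
e_j^{new}=A_j-(\mathcal Pe)_j+O(\omega(e)),\tag{A.4}
$$

uniformly on $[0,1]$. The function $A_j-(\mathcal Pe)_j$ varies by $O(\eta)$ on each cell, and there are fewer than $M$ cells. Hence one update multiplies each of $\omega(e)$ and $\|e\|+\gamma_1$ by at most a constant.

It follows from (A.3) that, for some $C_0>1$, all tuples from the end of cycle 1 to the end of cycle $k$ satisfy

$$
\|e\|\le C_0^k\gamma_1,\qquad \omega(e)\le C_0^k\eta .
$$

The induction is valid while $C_0^k\le n^{\delta/2}$, because $n^{\delta/2}\gamma_1=o(\gamma)$. We therefore take $C_{iter}=\delta/(2\log C_0)$.

Split $\mathcal P=\mathcal P_-+\mathcal P_+$ into the terms with $l<j$ and those with $l>j$. Put $\mathcal G=(I+\mathcal P_-)^{-1}$, which is a finite Neumann series, and $\mathcal T=-\mathcal G\mathcal P_+$. Then (3.1) reads $g^{[k+1]}=\mathcal Tg^{[k]}+\mathcal Gb$. By Lemma A.1, for some $\kappa\in(0,1)$,

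$$
\|\mathcal Q\mathcal T^k\|\le C\kappa^k,\qquad\mathcal L=\sum_{k\ge0}\mathcal Q\mathcal T^k\mathcal G,\qquad\mathcal L(I+\mathcal P)=\mathcal Q.\tag{A.5}
$$

For $1\le k<k^*$, (A.4) gives $e^{[k+1]}=\mathcal Te^{[k]}+\mathcal GA+O(n^{\delta/2}\eta)$. Solving this recursion and using (A.5),

$$
\mathcal Qe^{[k^*]}=\mathcal LA+O(\kappa^{k^*}\gamma_1+n^{\delta/2}\eta).
$$

Choose $\delta^*=\min\{\delta/5,\ C_{iter}\log(1/\kappa)/3\}$. The remainder is then $o(n^{-2/5})$. Since $\mathcal Qf=f$,

$$
\hat f-f=\mathcal Q(\bar f-f)+\mathcal L(EA)+\mathcal L(A-EA)+o_p(n^{-2/5}),\tag{A.6}
$$

uniformly on $[0,1]$.

*The limit.* Define

$$
\|g\|_*=\sum_j\Big(\Big|\int_0^1g_j\Big|+\int_0^1\Big|\int_0^xg_j\Big|\,dx\Big).
$$

Both $\mathcal Qg-g$ and $\mathcal Pg$ consist of integrals of $g$ against uniformly bounded and Lipschitz functions. By (A.5), $\mathcal Lg=\mathcal Qg-\mathcal L\mathcal Pg$. Integration by parts therefore gives

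$$
\|\mathcal Lg-g\|\le C\|g\|_*.\tag{A.7}
$$

In particular, $\mathcal L$ preserves bounded pointwise convergence on $(0,1)$.

Consider the first two terms of (A.6). The weights $w_k$ are $O(h)$ on the strips, so $n^{2/5}\mathcal Q(\bar f-f)\to\mathcal Qb^*$ on $(0,1)$. By Lemma A.2, $q_n$ is bounded, and $n^{2/5}EA-q_n$ converges boundedly and pointwise on $(0,1)$ to the tuple $b^\circ$ given by

$$
b_j^\circ=b_{jj}-(\mathcal Pb^*)_j\quad\text{(BF)},\qquad b_j^\circ=\sum_{l=1}^pb_{jl}\quad\text{(SBF)}.\tag{A.8}
$$

In both cases $\mathcal Qb^*+\mathcal Lb^\circ=\beta$; for BF this uses the last identity in (A.5). Thus $n^{2/5}$ times the first two terms equals $\beta+\mathcal Lq_n+o(1)$ at $z$.

For the third term, $\int_0^x(A_j-EA_j)$ is a centred average of uniformly bounded i.i.d. variables. Hence $E\|A-EA\|_*=O(n^{-1/2})$, and by (A.7) we may drop $\mathcal L$. Replacing $I(\varepsilon\le s_j(z_j))$ by $I(\varepsilon\le0)$ changes $n^{2/5}A_j(z_j)$ by a term with variance $O(h)$. What remains after centring is

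$$
n^{-3/5}\sum_{i=1}^nW_j(z_j)^{-1}\bar K_j(z_j,Z_j^i)V_j^i\{\alpha-I(\varepsilon^i\le0)\}.
$$

Its variance tends to $\Sigma_j(z_j)$. Covariances between different $j$ are $O(h)$, because $p_{jl}$ is bounded. The summands are uniformly $O(n^{-2/5})$, so Lindeberg's theorem proves (i).

For (ii), fix $u\in(0,1)$. We have $R(s_j(u)|X)=\dot\pi(X)s_j(u)^2/2+o(h^2)$ on the support of the kernel. Observations with some $Z_l$ within $O(h)$ of an endpoint contribute $O(h)$ to $q_{n,j}(u)$. For the others,

$$
s_j(u)=V_j^\top f_j'(Z_j)(u-Z_j)+\sum_{l\ne j}V_l^\top f_l'(Z_l)(U_l-Z_l)+O(h^2).
$$

Given $X$, the $U_l-Z_l$ are zero for BF. For SBF they are independent and centred, with variances $h_l^2\mu_2$. Squaring and taking expectations gives $q_{n,j}(u)\to q_j(u)$, and (A.7) completes the proof. ∎

**Lemma A.1.** *Under the conditions of Theorem 3.1, (A.5) holds on the space of bounded measurable tuples.*

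**Proof:** The operators $\mathcal P_\pm$ map bounded sets to bounded, uniformly Lipschitz sets. By the Arzelà–Ascoli theorem, $\mathcal T$ is compact, and its range lies in the space $\mathcal H$ of continuous tuples, which we take to be complex. On $\mathcal H$, define

$$
\mathcal E(g)=E\Big[\pi(X)\Big|\sum_jV_j^\top g_j(Z_j)\Big|^2\Big]=\sum_j\int\overline{g_j}^{\,\top}W_j\,(g+\mathcal Pg)_j,\qquad\mathcal N=\{g:\mathcal E(g)=0\}.
$$

The map $\mathcal T$ replaces each $g_j$ in turn by the unique minimizer of $\mathcal E$ in that component. Hence $\mathcal E(\mathcal Tg)<\mathcal E(g)$ unless $\mathcal Tg=g$, and $\mathcal T$ fixes $\mathcal N$. Conversely, $I-\mathcal T=\mathcal G(I+\mathcal P)$, so every fixed point belongs to $\mathcal N$.

The form $\mathcal E$ is well defined on $\mathcal H/\mathcal N$. The strict decrease shows that every eigenvalue of the compact operator induced by $\mathcal T$ on $\mathcal H/\mathcal N$ has modulus less than one. By the Riesz–Schauder theorem, the non-zero spectrum of a compact operator consists of eigenvalues and can accumulate only at zero. The spectral radius is therefore less than one, and the powers of the induced operator decay geometrically.

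For $g\in\mathcal N$, the tuple $\mathcal Qg$ gives a representation (1.1) of the zero function that obeys (1.2). By identification, $\mathcal Qg=0$. This proves the first claim in (A.5). The second follows by iterating (3.1). The third is the telescoping identity $\sum_k\mathcal Q\mathcal T^k(I-\mathcal T)=\mathcal Q$. ∎

*Remark on identification.* If $g\in\mathcal N$, then $\sum_jV_j^\top g_j(Z_j)=0$ also under the product of the marginals. Vary $Z_j$ alone and use the linear independence of the entries of $V_j$. This shows that $g_j$ is constant if $r+j\notin\mathcal C_0$, and affine otherwise. For $k\in\mathcal C_0$, the coefficient of the monomial $x_k$ then shows that $\sum_{i\le r,\,k\in I_i}g_{ik}'X_i$ is constant.

So $\mathcal Qg=0$ follows from the rest of Assumption 3.1, unless some non-trivial combination of this form is constant. In that exceptional case, a linear term in the $f_{ik}$ cannot be separated from $a_kx_k$, and the functions are not identified.

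**Lemma A.2.** *Under the conditions of Theorem 3.1, $\|EA\|\le Ch^2$, $\|q_n\|\le C$, and $EA$ is Lipschitz with constant $Ch$. Moreover, $n^{2/5}EA-q_n$ converges pointwise on $(0,1)$ to the tuple $b^\circ$ in (A.8).*

**Proof:** By the definition of $R$,

$$
W_j(u)EA_j(u)=\int\bar K_j(u,v)\Big[W_j(v)\{f_j(v)-\bar f_j(u)\}+\sum_{l\ne j}H_{jl}(v)-R_j(u,v)\Big]dv.\tag{A.9}
$$

Here

$$
\begin{aligned}
R_j(u,v)&=E[V_jR(s_j(u)|X)\mid Z_j=v]\,p_j(v),\\
H_{jl}(v)&=E[\pi(X)V_jV_l^\top\{f_l(Z_l)-\bar f_l(U_l)\}\mid Z_j=v]\,p_j(v).
\end{aligned}
$$

For BF, $H_{jl}(v)=\int W_{jl}(v,x)(f_l-\bar f_l)(x)\,dx$. On the strips, $\bar f_l-f_l$ equals $f_l'$ times the first moment of the kernel, up to $O(h^2)$. That moment is $O(h)$ and integrates to zero over each strip. Since $W_{jl}(v,\cdot)f_l'$ is Lipschitz, the strips contribute $O(h^3)$. Hence $n^{2/5}H_{jl}\to-W_j\mathcal P_{jl}b_l^*$ uniformly.

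For SBF, the definition of $\bar f_l$ allows us to write

$$
H_{jl}(v)=\iint K_{h_l}(x,y)\{W_{jl}(v,y)-W_{jl}(v,x)\}\{f_l(y)-\bar f_l(x)\}\,dy\,dx .
$$

The inner integral is $O(h^2)$ everywhere. Off the strips it equals $h_l^2\mu_2\,\partial_xW_{jl}(v,x)f_l'(x)+O(h^3)$. Hence $n^{2/5}H_{jl}\to W_jb_{jl}$ uniformly. For both methods the limit is continuous.

Now fix $u_0$ and let $|u-u_0|\le h$. By the definition of $\bar f_j$, we may replace $W_j(v)$ in (A.9) by $W_j(v)-W_j(u_0)$. Near zero, $|R(a|x)|\le Ca^2$ and $|R(a|x)-R(a'|x)|\le C(|a|+|a'|)|a-a'|$. So for $|v-u_0|\le Ch$, each term in the bracket is $O(h^2)$ and is Lipschitz in $u$ with constant $O(h)$. Since $\int|\partial_u\bar K_j|\,dv\le C/h$, the three bounds follow.

Finally, take $u=u_0\in(0,1)$. The first term of (A.9) is $h_j^2\mu_2W_j'(u)f_j'(u)+O(h^3)$, and the last is $n^{-2/5}W_j(u)q_{n,j}(u)$. Together with the limits of $H_{jl}$, this gives (A.8). ∎

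**Lemma A.3.** *Under the conditions of Theorem 3.1, (A.1) and (A.2) hold with probability tending to one.*

**Proof:** If $|\varphi|\le C/h$ and $E|\varphi|\le Ca$, the i.i.d. summands of $\mathbb E_n\varphi$ have second moment $O(a/h)$. Bernstein's inequality gives

$$
P(|\mathbb E_n\varphi-E\varphi|>x)\le C\exp\{-n^{4/5}x^2/(Ca)\},\qquad0<x\le a.\tag{A.10}
$$

Call $(u,t,e)$ a *node* if $u\in\mathbb Z/n$, $t\in\eta\mathbb Z^{d_j}$, $|t|\le\gamma$ and $e\in\mathcal S$. There are at most $\exp(CM\log n)$ nodes. At each node we apply (A.10) to two kinds of function:

- the integrand of $S_j(u,t,e)-S_j(u,0,0)$, with $(a,x)=(\gamma,\eta)$;
- $\bar K_j(u,Z_j)I(|\varepsilon-s_j(u,t,e)|\le a)$, with $x=a$, for every multiple $a$ of $\eta$ in $(0,h]$.

The exponents are at least $n^{2/5-3\delta}/C$, which dominates $M\log n$. So with probability tending to one, at all nodes and for all such $a$, the score increment is within $\eta$ of its mean and

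$$
\mathbb E_n\big[\bar K_j(u,Z_j)I(|\varepsilon-s_j(u,t,e)|\le a)\big]\le Ca.\tag{A.11}
$$

By Assumption 3.4, the mean of the score increment is

$$
E\Big[\bar K_j(u,Z_j)\pi(X)V_j\Big\{V_j^\top t+\sum_{l\ne j}V_l^\top e_l(U_l)\Big\}\Big]+O(h\gamma)=W_j(u)\{t+(\mathcal Pe)_j(u)\}+O(h\gamma).
$$

The equality uses the Lipschitz continuity of $W_j$ and $W_{jl}$. For SBF it also uses that $\int K_{h_l}(x,y)\,dy$ is bounded and equals one off the strips. Since $h\gamma\le\eta$, (A.1) holds at the nodes.

Now move a general $(u,t,e)$ to a nearest node. The kernel changes by at most $C/(nh^2)\le\eta$, and $s_j(u,t,e)$ changes by at most $C\omega(e)$. The indicator can thus change only on a set of the kind in (A.11), with $a=O(\omega(e))$. Hence $S_j(u,t,e)$ changes by $O(\omega(e))$. The same argument shows that $A_j(u)$ changes by $O(\eta)$, and the linear term changes by $O(\omega(e))$. This proves (A.1).

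For (A.2), it now suffices to consider grid points. Apply (A.10) to $A_j(u)$ with $(a,x)=(1,h^2\log n)$, and to $A_j(u)-A_j(u')$ with $(a,x)=(\lambda/h,\eta)$. The exponents are of order $(\log n)^2$ and $n^{2/15-2\delta}$, and there are $O(n^2)$ cases. By Lemma A.2, the means are $O(h^2)$ and $O(h\lambda)=O(\eta)$. ∎

The first cycle needs its own argument only because the starting values may be large and irregular on the strips. Their effect is a convex perturbation of the criterion, and such a perturbation cannot make the output rough.

**Lemma A.4.** *Under the conditions of Theorem 3.1, (A.3) holds with probability tending to one.*

**Proof:** All statements below hold with probability tending to one. We use the following criterion.

> **(R)** Suppose that $\|e\|\le\gamma$ and that each $e_j$ is within $O(\eta)$ of a function $y$ with two properties: $y$ is $C$-Lipschitz on each of $O(1/\lambda)$ grid intervals covering $[0,1]$, and $\int|y'|\le n^{-6\delta}$. Then $\omega(e)\le C\eta$.

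To see this, cut whenever the accumulated variation of $y$ passes a multiple of $\eta$, and move the cuts to the grid. This gives $O(1/\lambda)+n^{-6\delta}/\eta\le M$ pieces. On each piece, round one value of $e_j$ towards zero.

Off the strips, $\bar f_j''$ is bounded and $|\psi_j-\bar f_j|\le\gamma$. The mean value theorem on intervals of length $h$ and Assumption 3.6 give

$$
|(\psi_j-\bar f_j)'|\le C(\gamma/h+n^\xi h^\rho)\le n^{-6\delta}.
$$

By (R), the tuple $e^{[0]}$, set to zero on the strips, has norm at most $\gamma_1$ and roughness $O(\eta)$.

Let $e$ be the input to step $j$ of the first cycle. Obtain $e^\circ$ from $e$ by setting the components not yet updated to zero on the strips. By induction on $j$, we may assume that $\|e^\circ\|\le C\gamma_1$ and $\omega(e^\circ)\le C\eta$.

Fix a cell with left endpoint $u_0$. Let $B$ be the event that $|Z_j-u_0|\le Ch$, that $|\varepsilon|\le\gamma_1/h$, and that some $U_l$ with $l\ne j$ lies in the strips. Then $P(B)\le Ch\gamma_1$. By (A.10), simultaneously for all cells,

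$$
h^{-1}\mathbb E_nI_B\le C\gamma_1,\qquad h^{-1}\mathbb E_n\big[I_B\,I(|\varepsilon-s_j(u_0)|\le C\lambda)\big]\le Ch\lambda.\tag{A.12}
$$

Let $u$ lie in the cell and let $|t|\le\gamma$. On the support of the kernel, Assumption 3.5 bounds $|s_j(u,t,e)|$ and $|s_j(u,t,e^\circ)|$ by $\gamma_1/h$. So the integrands of $S_j(u,t,e)$ and $S_j(u,t,e^\circ)$ agree outside $B$.

In their difference, replace $\bar K_j(u,\cdot)$ by $\bar K_j(u_0,\cdot)$, and $s_j(u,t,e^\circ)$ by $s_j(u_0)$. By (A.12), this costs $O(\gamma_1\lambda/h+h\lambda)=O(\eta)$. The difference becomes

$$
J(\theta)=\mathbb E_n\big[\bar K_j(u_0,Z_j)V_jI_B\{I(\varepsilon\le s_j(u,t,e))-I(\varepsilon\le s_j(u_0))\}\big].
$$

This expression depends on $(u,t)$ only through $\theta=\bar f_j(u)+t$. It is a subgradient of a convex function $\Phi$ on $\mathbb R^{d_j}$, and $\Phi$ has Lipschitz constant $O(\gamma_1)$ by (A.12).

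Put

$$
W=W_j(u_0),\quad L=A_j(u_0)-(\mathcal Pe^\circ)_j(u_0),\quad \nu=\bar f_j'(u_0),\quad x(u)=\bar f_j(u_0)+L+(u-u_0)\nu .
$$

Since $\lambda^2/h\le\eta$, we have $x(u)=\bar f_j(u)+L+O(\eta)$. Applying (A.1) to $e^\circ$ and using (A.2),

$$
S_j(u,t,e)=W\{\theta-x(u)\}+J(\theta)+O(\eta).
$$

Let $\theta^*(u)$ minimize $\Phi(\theta)+\frac12\{\theta-x(u)\}^\top W\{\theta-x(u)\}$; this is the proximal point of Moreau (1965). Put $y=x-\theta^*$. Then $Wy(u)$ is a subgradient of $\Phi$ at $\theta^*(u)$, so $|y|\le C\gamma_1$. Subgradients are monotone, and hence

$$
(\theta-\theta^*)^\top S_j(u,t,e)\ge C^{-1}|\theta-\theta^*|^2-C\eta|\theta-\theta^*|.
$$

By (C), $e_j^{[1]}=L-y+O(\eta)$ on the cell. In particular, $\|e_j^{[1]}\|\le C\gamma_1$.

For increments between two points of the cell, monotonicity also gives

$$
\Delta y^\top W(\nu\,\Delta u-\Delta y)\ge0.
$$

Thus $y$ is $C$-Lipschitz, and $y'^\top Wy'\le\nu^\top Wy'$ almost everywhere. The right-hand side integrates over the cell to $O(\gamma_1)$, because $|y|\le C\gamma_1$. Summing over the cells and applying the Cauchy–Schwarz inequality,

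$$
\int_0^1|y'|\le C(\gamma_1/\lambda)^{1/2}\le Cn^{-1/30+\delta/5}\le n^{-6\delta}.
$$

By (R), the updated component has roughness $O(\eta)$. This completes the induction on $j$ and proves (A.3). ∎
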